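# Infinitely Wide Tensor Networks of Fixed Bond Dimension: A Gaussian Process Limit in Two and More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Draper proposed that a random tensor network becomes a Gaussian Process when its number of nodes grows and its bond dimension stays fixed. For the chains they studied, this is false. We prove that on lattices of dimension at least two it is true up to a positive factor, at every sufficiently large fixed bond dimension. After removal of one overall scale, the response converges to $e^{\zeta}g$, where $\zeta$ is a linear Gaussian Process and $g$ is an independent Gaussian Process with squared exponential kernel. In particular, the network classifier converges exactly to a Gaussian Process classifier. Moments do not detect this limit: the kurtosis of the response diverges exponentially, and its covariance predicts the wrong length-scale. The proof shows that one Gaussian tensor of high degree can be planted in the lattice at vanishing cost in total variation. It then computes the kernel seen by that tensor through a Peierls estimate for signed random weights.

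## 1. Introduction

A wide neural network with random weights defines a Gaussian Process (GP) prior [1, 2]. Guo and Draper [3] asked for the analogue for tensor networks, where width means the number of nodes. They stated that a matrix product state (MPS) with bond dimension at least two tends to a GP as its length grows. Their argument applies the central limit theorem to the sum over bond indices. The terms of that sum are dependent, and Section 2.2 shows that the conclusion fails.

Later GP limits let an index dimension diverge. Wesel and Batselier [4] send the ranks of tensor train and canonical polyadic models to infinity. Wang, Liu and Yu [5] treat MPS observables at large bond or physical dimension, and raise the question of other geometries. In two dimensions, Lami, De Nardis and Turkeshi [6] find Gaussian moments numerically when the bond dimension outgrows the side of the lattice.

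At fixed bond dimension, replica calculations predict a highly entangled phase of two-dimensional random networks [7]. McGinley, Ho and Malz [8] proved long-range entanglement for tensors reweighted by the Born rule. For independent Gaussian tensors, Cheng [9] proved locality estimates when physical legs are traced out. The response of a learning model has no traced legs, and the results of [9] for that case use replica weighting or a diverging bond dimension.

We take the limit of [3] on a lattice: independent tensors, fixed bond dimension, and infinitely many nodes. To our knowledge, Theorem 1 is the first identification of the limiting law of the response in this regime.

## 2. Preliminaries: Tensor Network Priors on a Lattice

### 2.1 The Model

Let $\mathbb L=\{1,\dots,L\}^d$ and $n=L^d$. Every nearest-neighbour bond carries an index of dimension $D$. Each node $v$ carries two tensors $A_v,B_v$, with one index for each bond at $v$. All entries are independent $\mathcal N(0,1)$. The response at an input $\theta\in\mathbb R^{\mathbb L}$ is the full contraction

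$$\psi(\theta)=\sum_{\text{bond indices}}\ \prod_{v}A_v(\theta_v),\qquad A_v(t)=A_v\cos t+B_v\sin t .$$

This uses the feature map of [10], and for $d=2$ it is the image classifier architecture of [11]. Any nonvanishing two-component feature map, including $(x,1-x)$ from [3], has this form up to a positive scalar. The law of $\psi$ is invariant under translations of $\theta$.

The correlation of $\psi(\theta)$ and $\psi(\theta')$ is $\prod_v\cos(\theta_v-\theta'_v)$, so the natural scale for inputs is Euclidean distance of order one. We call inputs $\theta^0=0,\theta^1,\dots,\theta^m$, depending on $L$, *admissible* if as $L\to\infty$:

1. $\max_{j,v}|\theta^j_v|\to0$;
2. $\sum_v\theta^i_v\theta^j_v$ converges to a finite limit $q_{ij}$;
3. for each fixed $\ell$, the sum of $(\theta_v^j)^2$ over nodes within distance $\ell$ of the boundary tends to $0$.

The main example is $\theta^j=x^j/\sqrt n$ for images $x^j$ with bounded pixels and convergent overlaps $\langle x^i,x^j\rangle/n$.

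### 2.2 Two Obstructions

First, the overall scale must be removed. The response $\psi(0)$ equals $\prod_v\|A_v\|$ times an independent variable. Hence its kurtosis is at least $(1+2D^{-2d})^n$. Also, by the central limit theorem for $\sum_v\log\|A_v\|$, no deterministic rescaling of $\psi(0)$ has a nonzero limit in distribution.

Second, on a chain no positive factor can help, even one that depends on the input.

**Proposition 1.** *For an open or periodic MPS of fixed bond dimension, with any prior, there are admissible inputs with distinct limiting positions at which the signs of $\psi$ do not converge to the signs of any nondegenerate Gaussian vector.*

The proof is in Appendix C.

## 3. Infinite Limits at Fixed Bond Dimension

### 3.1 Pure Tensor Networks

#### 3.1.1 Theory

**Theorem 1.** *For every $d\ge2$ there is $D_0(d)$ with the following property. For each fixed $D\ge D_0$ there is a constant $a=a(d,D)$ such that, for all admissible inputs, as $L\to\infty$,*

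$$\left(\frac{\psi(\theta^j)}{|\psi(0)|}\right)_{j=0}^m\ \Longrightarrow\ \left(\frac{e^{\zeta_j}g_j}{|g_0|}\right)_{j=0}^m .$$

*Here $\zeta$ and $g$ are independent centred Gaussian vectors with*

$$\mathrm E\,\zeta_i\zeta_j=a\,q_{ij},\qquad \mathrm E\,g_ig_j=K_{ij}:=\exp\Big(-\frac{1+a}{2}\,(q_{ii}+q_{jj}-2q_{ij})\Big).$$

*Moreover $a\ge 1/(D^{2d}-2)$, and $a\to0$ as $D\to\infty$.*

Appendices A and B contain the proof, which has two parts.

The first part explains the Gaussianity. A finite block of nodes can imitate a single Gaussian tensor with $k$ legs, which we call a *hub*. Forcing this at a uniformly random location changes the prior by $o(1)$ in total variation. Given all the other nodes, the response is then Gaussian.

The second part identifies the conditional covariance. We show that the effect of changing one tensor is determined by its neighbourhood, with an error that vanishes as $k$ and the neighbourhood grow. The covariance is then a product of many nearly independent factors.

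Several tools come from earlier work. Partial contractions, their one-node ratios and an exchange between two copies appear in [9]. Grouping a mean-plus-fluctuation expansion by domain walls is the method of [8]. Fractional moments are used in the spirit of [12], and Lemma 3(a) is the argument of [13]. The planting step is related to finite-energy arguments in percolation.

#### 3.1.2 Discussion on the Induced Kernel

**Corollary 1.** *Under the assumptions of Theorem 1, $(\operatorname{sign}\psi(\theta^j))_j\Rightarrow(\operatorname{sign}g_j)_j$. If $K$ is nonsingular, the posterior probability of a test label, given finitely many training labels, converges to that of the GP classifier $\operatorname{sign}g$.*

Indeed, the limit in Theorem 1 has no zero coordinate, and for nonsingular $K$ every sign pattern has positive probability.

The correlation function of $\psi$ tends to $\exp(-\|\theta-\theta'\|^2/2)$. The true kernel has a length-scale shorter by the factor $\sqrt{1+a}>1$. The same constant is the variance coefficient of the amplitude $\zeta$. It is given by a local formula in Appendix A.5.

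### 3.2 Hybrid Tensor Neural Networks

Theorem 1 also gives limits for lattice versions of the hybrid models of [3]. We keep $d\geq 2$ and $D\ge D_0$ fixed. Proofs are in Appendix C.

In a *neural kernel network*, node $v$ receives features $\phi(w_v;x)\in\mathbb R^2\setminus\{0\}$ of a common input $x\in\mathbb R^p$. The $w_v$ are i.i.d. and independent of the tensors. Suppose the polar angle $\vartheta(w;x)$ of $\phi$ is $C^1$ in $x$ and $\mathrm E\sup_{\|x-x_0\|\le1}\|\nabla\vartheta\|^2<\infty$. Two sigmoid neurons with Gaussian weights satisfy this. Put $\Omega=\mathrm E[\nabla\vartheta\nabla\vartheta^\top]$, evaluated at $x_0$.

**Corollary 2.** *The finite-dimensional distributions of $s\mapsto\operatorname{sign}\psi(x_0+s/\sqrt n)$ converge to those of the sign of a GP with kernel $\exp(-\frac{1+a}2(s-s')^\top\Omega(s-s'))$.*

For a *tensor network hidden layer*, we take independent copies $\psi^1,\dots,\psi^W$ of the pure network and independent $\mathcal N(0,1)$ output weights $w_l$.

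**Corollary 3.** *As $W,L\to\infty$ at arbitrary rates, $W^{-1/2}\sum_lw_l\operatorname{sign}\psi^l$ converges on admissible inputs to a GP with covariance $\frac2\pi\arcsin K_{ij}$.*

## 4. Conclusion

The number of nodes can play the role of width, as proposed in [3], provided the lattice has dimension at least two, the bond dimension is large enough, and a positive factor is allowed. Our proof gives a very large $D_0$ and no rate of convergence. It uses Gaussian priors, two-component features and open boundaries. We leave open whether the smallest possible $D_0$ coincides with the entanglement transition of [7].

## A. Networks with a Hub

Constants $C$ depend only on $d$, and $D\ge D_0(d)$ is large. Distances are in the sup norm. The last coordinate is called height.

### A.1 Set-up

Fix $k\ge2$, put $H=D^k+1$, and let $L\ge100H$. A *block* is a set

$$Q=\{b+1,\dots,b+k\}\times\{\lfloor L/2\rfloor\}^{d-2}\times\{1,\dots,H\},\qquad L/3\le b\le 2L/3-k .$$

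Let $V=\mathbb L\setminus Q$, and let $u_1,\dots,u_k$ be the consecutive nodes directly above $Q$. The graph $\mathcal G$ consists of $V$ with its lattice bonds, together with a hub $o$ joined to each $u_i$. Its bond set is $E$. In this appendix tensors have one index for each bond of $\mathcal G$.

A *system* is a set $U\subset V$ of occupied nodes with a pair of standard Gaussian tensors $(Y_v,Y'_v)$ at each $v\in U$. Different nodes are independent. At $v$, the pairs of corresponding entries are i.i.d. bivariate normal with some correlation $\rho_v\in[-1,1]$. All other nodes, including $o$, are *vacant*.

Let $T_U$ be the contraction of the $Y_v$ along the bonds inside $U$, with the other legs left open, multiplied by $D^{-1/2}$ for each bond meeting $U$. Define $T'_U$ in the same way from the $Y_v'$. Put

$$N=\langle T_U,T'_U\rangle,\qquad M=\|T_U\|\,\|T'_U\|,\qquad r(v,U)=\frac{\|T_U\|^2}{\|T_{U-v}\|^2}.$$

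**Lemma 1.** *(a) Given the tensors at the other nodes, $r(v,U)=Y_v^\top RY_v$ for a positive semidefinite matrix $R$ of trace one. The conditional mean of $r(v,U)^{-1/4}$ is at most $2$.*

*(b) Let $P\subset V$ be a self-avoiding path of $s$ nodes whose first node has a neighbour outside $U$. Then the* path ratio *$Z=\|T_U\|^2/\|T_{U\setminus P}\|^2$ satisfies $\mathrm EZ^{\pm32}\le(1+\eta_D)^s$, where $\eta_D\to0$ as $D\to\infty$.*

**Proof.** Let $p$ be the product of the dimensions of the bonds from $v$ to nodes outside $U$. View $Y_v$ as a matrix with $p$ rows, acting on the legs of $T_{U-v}$ that end at $v$. By the singular value decomposition of $T_{U-v}$, the ratio $r(v,U)$ is a quadratic form distributed as a convex combination of variables $\chi^2_p/p$. In particular, all norms are almost surely positive. Jensen's inequality and $\mathrm E(\chi_1^2)^{-1/4}<2$ give (a).

If $p\geq D$, then $r(v,U)$ is a convex combination of variables $\chi^2_D/D$, whose moments of order $\pm32$ tend to $1$. Remove the occupied nodes of $P$ in order. Each has a vacant neighbour when it is removed, and later ratios do not involve its tensor. Successive conditioning gives (b). ∎

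### A.2 A Peierls Estimate

At an occupied node write $Y_vY_v'^\top=\rho_v\mathrm{Id}+X_v$. At a vacant node put $\rho_v=1$ and $X_v=0$. Then $N$ is $D^{-|E|}$ times the double-layer contraction of the matrices $\rho_v\mathrm{Id}+X_v$. Expanding gives

$$N=\sum_{F\subset V}w(F),$$

where $w(F)$ uses $X_v$ on $F$ and $\rho_v\mathrm{Id}$ elsewhere. The identity is a tensor product over legs, so

$$w(F)=\prod_{v\notin F}\rho_v\prod_{\text{components }F_0\text{ of }F}W(F_0),\tag{1}$$

where $W(F_0)$ depends only on the $X_v$ with $v\in F_0$.

**Lemma 2.** *Let $I,O$ be disjoint sets of nodes of $\mathcal G$, joined by $e(I,O)$ bonds. Then*

$$\mathrm E\,\Big|\frac1M\sum_{F\supset I,\ F\cap O=\emptyset}w(F)\Big|^{1/8}\le2^{|I|+|O|}D^{-e(I,O)/16}.$$

**Proof.** Call the sum $Z$. It vanishes unless $I\subset U$. Let $U_0=U\setminus(I\cup O)$ and $M_0=\|T_{U_0}\|\|T'_{U_0}\|$, and condition on the tensors in $U_0$. Then $Z=\langle\mathcal C,\bigotimes_{v\in I}X_v\rangle$ for a fixed tensor $\mathcal C$.

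Nodes outside $I\cup U_0$ carry multiples of the identity. Up to the scalar $\prod_{v\in O}\rho_v$, the tensor $\mathcal C$ is a tensor product of the following factors.

- Each bond inside $I$ gives $D^{-1}$ times two Kronecker deltas, of norm $1$.
- Each bond from $I$ to an identity node gives $D^{-1}\mathrm{Id}$, of norm $D^{-1/2}$.
- Each bond between two identity nodes gives the scalar $1$.
- The set $U_0$ gives $T_{U_0}T_{U_0}'^\top$, with rows and columns indexed by the legs that end in $I$. Its norm is at most $M_0$.

All norms here are Frobenius norms. The $X_v$ are independent and centred. Their covariance operators have operator norm at most $2$, since $\operatorname{Var}(Y_v^\top JY_v')=\|J\|^2+\rho_v^2\operatorname{Tr}J^2$. Hence

$$\mathrm E(Z/M_0)^2\le2^{|I|}D^{-e(I,O)}.$$

Lemma 1(a), applied node by node, and Cauchy–Schwarz between the two layers give $\mathrm E(M_0/M)^{1/4}\le2^{|I|+|O|}$. The claim follows from

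$$\mathrm E|Z/M|^{1/8}\le\big(\mathrm E(Z/M_0)^2\big)^{1/16}\big(\mathrm E(M_0/M)^{1/4}\big)^{1/2}.\qquad∎$$

The bound does not involve the volume enclosed by $I$. This is what allows $D$ to stay fixed.

### A.3 Geometry of Cuts

A *drop* is a nonempty set $\Lambda\subset V$ such that $\Lambda$ and its complement in $\mathcal G$ are both connected. Its boundary $\partial\Lambda$ is the set of bonds leaving it, oriented outward. Two bonds are *linked* if they lie on a common unit square in $V$ or on a common triangle $o\,u_iu_{i+1}$.

**Lemma 3.** *Let $\Lambda\ni v$ be a drop and $j=|\partial\Lambda|$.*

*(a) $\partial\Lambda$ is connected by links.*

*(b) Either $\Lambda$ lies within distance $20j$ of $v$, or $(V\setminus\Lambda)\cup\{u_1,\dots,u_k\}$ lies within distance $20j$ of $u_1$.*

**Proof.** (a) The squares and triangles generate all cycles modulo $2$. Indeed, triangles remove the hub from a cycle. Since $V$ is closed under moving upward, vertical squares then push the cycle into the top layer, which is a box.

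Suppose $\partial\Lambda$ splits into nonempty parts $\gamma_1,\gamma_2$ with no link between them. Every generator meets $\partial\Lambda$ in an even number of bonds, all in one part. So every cycle meets $\gamma_1$ evenly. But both sides of the cut are connected, so some cycle crosses it exactly once in $\gamma_1$ and once in $\gamma_2$. This is a contradiction.

(b) This is trivial if $j\ge L/20$. Otherwise, by (a), all endpoints of $\partial\Lambda$ other than $o$ lie in a cube $S$ of side $j$.

The set $V$ is the union of the box $\{x_d>H\}$ and the boxes $\{x_i<\min_Qx_i\}$ and $\{x_i>\max_Qx_i\}$ for $i<d$. These boxes, and their intersections with the first, have all sides longer than $L/4$. Each box minus $S$ is a union of full coordinate slices, with at least one in every direction. Since $d\ge2$, it is connected. It follows that $V\setminus S$ is connected.

No bond of $\partial\Lambda$ touches $V\setminus S$. Hence $\Lambda\subset S$ or $V\setminus\Lambda\subset S$. In the second case each $u_i$ is in $S$, because either $u_i\notin\Lambda$ or $u_io\in\partial\Lambda$. ∎

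### A.4 Locality

Fix $v\in V$ and $\ell\ge1$. Let $\Delta=\Delta_\ell(v)$ be the set of nodes of $V$ within distance $\ell$ of $v$. Consider two systems, labelled $1$ and $2$, that are identical away from $v$. Either may be vacant at $v$. A superscript $\Delta$ means that all nodes outside $\Delta$ have been vacated.

**Lemma 4.** *Assume that $k>\ell$, or that some path $P$ from $u_1$ to a node at distance $\ell$ from $u_1$ is vacant in both systems. Then*

$$N_1N_2^\Delta-N_2N_1^\Delta=\mu\,M_1M_2^\Delta-\mu'M_2M_1^\Delta,\tag{2}$$

*where $\mathrm E|\mu|^{1/16}$ and $\mathrm E|\mu'|^{1/16}$ are at most $e^{-3\ell}$.*

**Proof.** Put $P=\emptyset$ if $k>\ell$. Call a drop *large* if it contains $v$, avoids $P$, and is not contained in $\Delta$. By Lemma 3(b), a large drop has $|\partial\Lambda|\ge\ell/20$.

Expand both products in (2) as sums over pairs $(F,F')$. Only sets avoiding $P$ contribute. An oriented bond is *present* if its tail is in $F\cup F'$ and its head is not. Call a pair *bad* if the whole boundary of some large drop is present.

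*The other pairs cancel.* Let $F_0$ be the component of $v$ in $F\cup F'$, or $\{v\}$ if $v\notin F\cup F'$. If $F_0\not\subset\Delta$, take the complement of the component of $o$ in $\mathcal G\setminus F_0$. This is a large drop whose boundary is present. So $F_0\subset\Delta$ for every pair that is not bad.

For such a pair, exchange $F\cap F_0$ with $F'\cap F_0$. This is an involution that preserves $F\cup F'$. By (1), the new pair satisfies

$$w_1(F)\,w_2^\Delta(F')=w_2(\tilde F)\,w_1^\Delta(\tilde F').$$

Thus (2) holds with $\mu=\sum_{\rm bad}w_1(F)w_2^\Delta(F')/(M_1M_2^\Delta)$, and with $\mu'$ defined symmetrically.

*The bad pairs are small.* By inclusion–exclusion,

$$\mathbf 1_{\rm bad}=\sum_\Gamma c_\Gamma\,\mathbf 1\{\text{all of }\Gamma\text{ is present}\},$$

where $\Gamma$ runs over nonempty unions of boundaries of large drops. These are the coefficients of the multilinear expansion of a Boolean function, so Möbius inversion gives $|c_\Gamma|\le2^{|\Gamma|}$.

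Split the event that $\Gamma$ is present according to whether each tail lies in $F$ only, in $F'$ only, or in both. This gives at most $3^{|\Gamma|}$ events. Each prescribes $F$ and $F'$ on at most $2|\Gamma|$ nodes, through sets $(I,O)$ and $(I',O')$ with $e(I,O)+e(I',O')\ge|\Gamma|$. Lemma 2, Cauchy–Schwarz and subadditivity of $x^{1/16}$ give

$$\mathrm E|\mu|^{1/16}\le\sum_\Gamma\big(24D^{-1/32}\big)^{|\Gamma|}.$$

By Lemma 3(a), each link-component of $\Gamma$ contains the boundary of a large drop. If the component has $s$ bonds, then $s\ge\ell/20$, and it has an endpoint within distance $20s$ of $v$ or $u_1$. Links have bounded degree, so there are at most $C^s$ such components. Therefore

$$\mathrm E|\mu|^{1/16}\le\exp\Big(\sum_{s\ge\ell/20}\big(24CD^{-1/32}\big)^s\Big)-1\le e^{-3\ell}$$

for $D\ge D_0$. The same argument applies to $\mu'$. ∎

### A.5 Inverse Moments and the Constant $a$

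Lemma 1(a) gives only a small inverse moment of $r$. Locality improves it.

**Lemma 5.** *For all $v\in U\subset V$, we have $\mathrm E\,r(v,U)^{-2}\le C$.*

**Proof.** It suffices to show that $\mathrm P(r(v,U)<e^{-\ell}/3)\le Ce^{-3\ell}$ for every integer $\ell\ge1$. Take $D_0$ so large that $(1+\eta_D)^{30d}\le e$. By Lemma 1(b), a path ratio $Z$ with at most $30d\ell$ nodes satisfies

$$\mathrm P(|\log Z|>\ell/8)\le2e^{-3\ell}.\tag{3}$$

Suppose such a path $\pi$ starts next to a node outside $U'$ and ends at $v\in U'$. Then $r(v,U')$ is the quotient of the path ratios of $(U',\pi)$ and $(U'-v,\pi-v)$. This settles the case where $v$ is within graph distance $30d\ell$ of $o$.

Every node is within graph distance $(d+1)L$ of $o$, so in the remaining case $\ell<L/20$. Let $P$ be the path of $\ell+1$ nodes going straight up from $u_1$. It avoids $v$. Put $U'=U\setminus P$. Then $r(v,U)/r(v,U')$ is the quotient of the path ratios of $(U,P)$ and $(U-v,P)$.

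Apply Lemma 4 with $Y'=Y$ and occupied sets $U'$ and $U'-v$. It gives

$$r(v,U')(1-\mu)=r(v,U'\cap\Delta)(1-\mu').$$

Outside an event of probability $Ce^{-3\ell}$ we have $|\mu|,|\mu'|\le\frac12$, and so $r(v,U')\ge r(v,U'\cap\Delta)/3$.

Finally, a vertical segment in $V$ leads from $v$ out of $\Delta$ in $\ell+1$ steps. Hence $r(v,U'\cap\Delta)$ is also a quotient of two path ratios. Apply (3) to these four path ratios. ∎

Let $\tilde T_U$ be $T_U$ with $Y_v$ replaced by an independent copy $\tilde Y_v$. With $r=r(v,U)$, define

$$\alpha=\frac{\langle\tilde T_U,T_U\rangle}{\|T_U\|^2}=\frac{\tilde Y_v^\top RY_v}{r},\qquad\beta=\frac{\|\tilde T_U\|^2}{\|T_U\|^2}=\frac{\tilde Y_v^\top R\tilde Y_v}{r}.$$

Then

$$\mathrm E\alpha^4\le\mathrm E\beta^2\le3\,\mathrm Er^{-2}\le C,\qquad\mathrm E\beta=1+2\,\mathrm E\alpha^2.\tag{4}$$

To see the identity, note that $\mathrm E\beta=\mathrm Er^{-1}$ and $\mathrm E\alpha^2=\mathrm E\|RY_v\|^2r^{-2}$. Gaussian integration by parts for the vector field $RY_v/(r+\epsilon)$ gives

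$$\mathrm E\frac r{r+\epsilon}=\mathrm E\frac1{r+\epsilon}-2\,\mathrm E\frac{\|RY_v\|^2}{(r+\epsilon)^2},$$

and we let $\epsilon\downarrow0$.

Let $\alpha^{(\ell)},\beta^{(\ell)}$ be these variables when $U$ is the cube of radius $\ell$ about $v$ in $\mathbb Z^d$, with its outgoing legs open. For $\ell'>\ell$, place the larger cube in the interior of some $V$ with $k>\ell$. Lemma 4 gives

$$\alpha^{(\ell)}-\alpha^{(\ell')}=\mu\sqrt{\beta^{(\ell)}}-\mu'\sqrt{\beta^{(\ell')}}.$$

So $\alpha^{(\ell)}$ is Cauchy in probability. By (4) it is Cauchy in $L^2$, uniformly in $D\ge D_0$. We define

$$a=\lim_{\ell\to\infty}a_\ell,\qquad a_\ell=\mathrm E\big(\alpha^{(\ell)}\big)^2 .$$

Since $r\le\|Y_v\|\|RY_v\|$, we have $a_\ell\ge\mathrm E\|Y_v\|^{-2}=1/(D^{2d}-2)$.

For fixed $\ell$, the variable $r$ is a quotient of two path ratios, so $r\to1$ in probability as $D\to\infty$ by Lemma 1(b). Lemma 5 then gives $\mathrm Er^{-1}\to1$, and (4) gives $a_\ell\to0$. By uniformity, $a\to0$.

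## B. Proof of Theorem 1

### B.1 The Kernel Seen by the Hub

Let $A_v,B_v$ be independent standard Gaussian tensors on $\mathcal G$. Let $T^j\in(\mathbb R^D)^{\otimes k}$ be $T_V$ built from the tensors $A_v(\theta_v^j)$.

**Proposition 2.** *As $L\to\infty$ and then $k\to\infty$, uniformly in the position of $Q$,*

$$\Big(\frac{\langle T^i,T^j\rangle}{\|T^0\|^2}\Big)_{i,j}\ \Longrightarrow\ \big(e^{\zeta_i+\zeta_j}K_{ij}\big)_{i,j}.$$

*For each fixed $k$, the left side is tight as $L\to\infty$.*

**Proof.** Put $\ell=k-1$, number the nodes of $V$ as $1,\dots,n'$, and fix $i,j$. Let $T_t^j$ use $A_u(\theta_u^j)$ for $u\le t$ and $A_u$ for $u>t$. Put

$$G_t=\frac{\langle T^i_t,T^j_t\rangle}{\|T^0\|^2},\qquad S_t=\frac{\|T_t^i\|\|T_t^j\|}{\|T^0\|^2},\qquad h_t=|\theta_t^i|+|\theta_t^j|.$$

Thus $\sum h_t^2=O(1)$ and $\max h_t\to0$. Implied constants do not depend on $k$. Let $\alpha_t,\beta_t$ be the variables of (4) for $v=t$, $U=\Delta_\ell(t)$, $Y=A$ and $\tilde Y_t=B_t$. Martingales refer to the filtration $\sigma(A,B_1,\dots,B_t)$.

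*Step 1: one node.* Let system 1 consist of the tensors of $T^i_{t-1}$ and $T^j_{t-1}$. Obtain system 2 by replacing $A_t$ with $B_t$ in the first layer, the second layer, or both. In these three cases let $\kappa=\alpha_t,\alpha_t,\beta_t$, and denote $(N_2-\kappa N_1)/M_1$ by $e_t^{10},e_t^{01},e_t^{11}$. Dividing (2) by $M_1M_1^\Delta$ gives

$$\frac{N_1}{M_1}\,\frac{N_2^\Delta}{M_1^\Delta}-\frac{N_2}{M_1}\,\frac{N_1^\Delta}{M_1^\Delta}=\mu\frac{M_2^\Delta}{M_1^\Delta}-\mu'\frac{M_2}{M_1}.$$

For fixed $k$, the set $\Delta$ has finitely many possible shapes, and its tensors are rotated by angles tending to zero. Hence $N_1^\Delta/M_1^\Delta\to1$ and $N_2^\Delta/M_1^\Delta-\kappa\to0$ in probability as $L\to\infty$, uniformly in $t$.

By (4), the variables $\kappa$, $M_2/M_1$ and $M_2^\Delta/M_1^\Delta$ are bounded in $L^4$ in the first two cases and in $L^2$ in the third. Also $|N|\le M$. So Lemma 4 shows that the errors tend to zero in probability as $L\to\infty$ and then $k\to\infty$. Uniform integrability gives

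$$\epsilon_k:=\limsup_{L\to\infty}\max_{t,Q}\big(\|e_t^{10}\|_{L^2}+\|e_t^{01}\|_{L^2}+\|e_t^{11}\|_{L^1}\big)\longrightarrow0\quad(k\to\infty).$$

*Step 2: all nodes.* Write $c,s$ for the cosine and sine of $\theta^i_t$, and $c',s'$ for those of $\theta^j_t$. Multilinearity gives the exact recursion

$$G_t=\lambda_tG_{t-1}+S_{t-1}(y_t+z_t),\qquad G_0=1,$$

where

$$\lambda_t=cc'+(sc'+cs')\alpha_t+ss'\beta_t,\qquad y_t=sc'e_t^{10}+cs'e_t^{01},\qquad z_t=ss'e_t^{11}.$$

The variable $y_t$ is linear in $B_t$, so it is a martingale difference. Put $\Pi_t=\lambda_1\cdots\lambda_t$ and $J_t=S_{t-1}/\Pi_{t-1}$. Then $J_t$ is predictable and

$$\frac{G_{n'}}{\Pi_{n'}}-1=\sum_tJ_t\,\frac{y_t+z_t}{\lambda_t}.\tag{5}$$

We claim that $\max_t|J_t|$ is tight as $L\to\infty$, uniformly in $k$. By (4), $\lambda_t-1$ is a martingale difference of variance $O(h_t^2)$ plus a term of $L^1$ norm $O(h_t^2)$. The same is true of

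$$\frac{\|T_t^i\|^2}{\|T_{t-1}^i\|^2}-1=2sc\,\alpha+s^2(\beta-1),$$

where $\alpha,\beta$ now refer to $U=V$ and the tensors of $T^i_{t-1}$. By Doob's inequality, the maximal partial sums of both sequences are tight.

Since $\log x\le x-1$, it follows that $\max_tS_t$ is tight, which also proves the last assertion of the proposition. Moreover, (4) gives $\sum\mathrm E(\lambda_t-1)^2=O(1)$ and, for each $\epsilon>0$,

$$\mathrm P\big(\max_t|\lambda_t-1|>\epsilon\big)=O_\epsilon\Big(\sum h_t^4\Big)\to0 .$$

Taylor expansion shows that $\max_t|\log\Pi_t|$ is tight, and the claim follows.

On the event $\{\max|J_t|\le\tau,\ \max|\lambda_t-1|\le\frac12\}$, the absolute value of (5) is at most

$$\Big|\sum_tJ_t\mathbf 1_{|J_t|\le\tau}\,y_t\Big|+2\tau\sum_t\big(|y_t||\lambda_t-1|+|z_t|\big).$$

By orthogonality of martingale differences and Cauchy–Schwarz, the mean of this expression has upper limit $O(\tau\epsilon_k)$. Letting $k\to\infty$ and then $\tau\to\infty$, we conclude that $G_{n'}/\Pi_{n'}\to1$ in probability.

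*Step 3: the product.* For fixed $k$, the same Taylor expansion gives

$$\log\Pi_{n'}=\sum_t\Big[(\theta^i_t+\theta^j_t)\alpha_t-\frac{(\theta_t^i)^2+(\theta_t^j)^2}2+\theta_t^i\theta_t^j\beta_t-\frac{(\theta_t^i+\theta_t^j)^2}2\alpha_t^2\Big]+o_{\mathrm P}(1).$$

The variables $\beta_t$, $\alpha_t^2$ and $\mathrm E[\alpha_t^2\mid A]$ are bounded in $L^2$, and they are independent at nodes more than $2\ell$ apart. Their sums with weights $O(h_t^2)$ therefore have vanishing variance.

Their means are $1+2a_\ell$, $a_\ell$ and $a_\ell$, except within distance $\ell+1$ of $Q$ or of the boundary. Admissibility makes those nodes negligible. So the last three terms in the sum converge in probability to

$$-\frac{q_{ii}+q_{jj}}2+(1+2a_\ell)q_{ij}-\frac{a_\ell}2(q_{ii}+q_{jj}+2q_{ij})=-\frac{1+a_\ell}2(q_{ii}+q_{jj}-2q_{ij}).$$

Given $A$, the $\alpha_t$ are independent centred Gaussians. Hence $(\sum_t\theta_t^j\alpha_t)_j$ is conditionally Gaussian, and its conditional covariance tends to $a_\ell q$ in probability. This gives joint convergence of the products for all pairs $i,j$. Finally let $k\to\infty$, so that $a_\ell\to a$. ∎

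### B.2 Planting a Hub

We return to the lattice $\mathbb L$. The $k$ bonds from $Q$ to the $u_i$ are its *top legs*. The other bonds leaving $Q$ are its *side legs*.

**Lemma 6.** *For $\Xi\in(\mathbb R^D)^{\otimes k}$ there are tensors $(A_v^\Xi)_{v\in Q}$, continuous in $\Xi$, whose contraction is $\Xi$ on the top legs, tensored with the first basis vector on each side leg.*

**Proof.** Let the bottom row send the all-ones vector up each of the $k$ columns. Index the other $D^k$ rows by $\gamma\in\{1,\dots,D\}^k$. Let row $\gamma$ apply the diagonal operator $\mathrm{Id}+(\Xi_\gamma-1)\,\mathbf e_\gamma\mathbf e_\gamma^\top$. This is a sum of two tensor products over the columns, so it is realized using two values of the horizontal bond indices. Fix all unused indices to the value $1$. The output is $\sum_\gamma\Xi_\gamma\mathbf e_\gamma$. ∎

Fix $k$ and $\delta>0$. Define the *planted law* $\mathrm P_Q$ by setting

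$$A_v=A_v^\Xi+\delta A_v'\qquad(v\in Q),$$

where $\Xi$ and the $A'_v$ are independent standard Gaussian tensors. All other tensors, including the $B_v$ in $Q$, keep their law and are independent of these.

*Planting is free.* Under $\mathrm P_Q$, the family $A_Q=(A_v)_{v\in Q}$ has a density $f$ with respect to the standard Gaussian law. The function $f$ depends on $k$ and $\delta$, but not on $L$ or the position of $Q$. Choose disjoint blocks $Q_1,\dots,Q_\nu$ with $\nu\to\infty$ as $L\to\infty$. The law of large numbers in $L^1$ gives

$$\Big\|\frac1\nu\sum_{l=1}^\nu\mathrm P_{Q_l}-\mathrm P\Big\|_{\rm TV}=\frac12\,\mathrm E\Big|\frac1\nu\sum_{l=1}^\nu f(A_{Q_l})-1\Big|\longrightarrow0.\tag{6}$$

*The planted block acts as a hub.* Write $\psi(\theta^j)=\langle\mathcal E^j,\mathcal T^j\rangle$, where $\mathcal E^j$ and $\mathcal T^j$ are the contractions over $V$ and over $Q$. Under $\mathrm P_Q$, as $L\to\infty$ and then $\delta\to0$, the tensor $\mathcal T^j$ converges in probability to the tensor of Lemma 6.

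Fixing all side indices to $1$ turns the tensors on $V$ into standard Gaussian tensors on $\mathcal G$. The corresponding slice of $\mathcal E^j$ is $D^{|E|/2}T^j$, with $T^j$ as in Proposition 2.

Each node of $V$ has at most one bond to $Q$. So any other slice is reached from this one by replacing at most $2d|Q|$ tensors with independent copies, one at a time. Each replacement multiplies the squared norm by a variable $\beta$ satisfying (4). Hence $\|\mathcal E^j\|/(D^{|E|/2}\|T^j\|)$ is tight for fixed $k$. So is $\|T^j\|/\|T^0\|$, by Proposition 2. Therefore

$$\frac{\psi(\theta^j)}{D^{|E|/2}\|T^0\|}-\frac{\langle T^j,\Xi\rangle}{\|T^0\|}\longrightarrow0\tag{7}$$

in $\mathrm P_Q$-probability as $L\to\infty$ and then $\delta\to0$, uniformly in $Q$.

*Conclusion.* The tensor $\Xi$ is independent of the $T^j$. So $(\langle T^j,\Xi\rangle/\|T^0\|)_j$ is conditionally Gaussian, with the covariance matrix of Proposition 2. By bounded convergence of characteristic functions, it tends in distribution to $(e^{\zeta_j}g_j)_j$ as $L\to\infty$ and then $k\to\infty$.

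By a diagonal argument, choose $k=k_L$ and $\delta=\delta_L$ so that this convergence, (6) and (7) hold together. The map $y\mapsto y/|y_0|$ is almost surely continuous at the limit, and $\zeta_0=0$. So the convergence in Theorem 1 holds under $\mathrm P_{Q_l}$, uniformly in $l$. It then holds under their mixture, and by (6) under the original prior. The assertions about $a$ were proved in Appendix A.5. ∎

## C. Chains and Hybrid Networks

### C.1 Proof of Proposition 1

For $\theta'$ supported on the left half of the chain and $\theta''$ on the right half,

$$\psi(\theta'+\theta'')=\langle y(\theta'),z(\theta'')\rangle$$

with $y,z\in\mathbb R^{D^2}$. Put $p=D^2+1$. Let $\theta'$ take the constant values $i/\sqrt n$ for $0\le i<p$, and let $\theta''$ take the constant values $j/\sqrt n$ for $0\le j<2^p$. These inputs are admissible, and their pairwise distances have positive limits.

The $p$ vectors $y_i$ satisfy a nontrivial relation $\sum c_iy_i=0$. So no $z$ produces a strict sign pattern that agrees with $\operatorname{sign}c_i$ wherever $c_i\ne0$. Thus the $2^p$ columns of responses never display all $2^p$ strict sign patterns. For a nondegenerate Gaussian vector, that event has positive probability. ∎

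### C.2 Proof of Corollary 2

Fix $s_0=0,s_1,\dots,s_m$ and condition on the $w_v$. The norms of the features do not affect signs. By translation invariance we may use the inputs

$$\theta^j_v=\vartheta(w_v;x_0+s_j/\sqrt n)-\vartheta(w_v;x_0).$$

Dominated convergence gives $\sqrt n\,\theta_v^j\to s_j^\top\nabla\vartheta(w_v;x_0)$ in $L^2$. With the law of large numbers, this yields $\sum_v\theta^i_v\theta^j_v\to s_i^\top\Omega s_j$ in probability.

The maximum of $n$ i.i.d. square-integrable variables is $o_{\mathrm P}(\sqrt n)$, and the boundary sums have mean $O(\ell/L)$. Hence every subsequence has a further subsequence along which the inputs are almost surely admissible. Apply Corollary 1 conditionally and use bounded convergence. ∎

### C.3 Proof of Corollary 3

Given the tensor networks, the output is Gaussian with covariance

$$\frac1W\sum_l\operatorname{sign}\psi^l(\theta^i)\,\operatorname{sign}\psi^l(\theta^j).$$

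This average has variance at most $1/W$. By Corollary 1, its mean tends to $\mathrm E[\operatorname{sign}g_i\operatorname{sign}g_j]=\frac2\pi\arcsin K_{ij}$. ∎
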